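# A Hörmander-type theorem for singular Hölder noise, with applications to densities and mixing of analytic vector autoregressions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Non-parametric methods for noisy dynamical systems presuppose that the observations have a density and are strongly mixing. Both properties are usually deduced from a density for the noise. We show that non-linearity can replace that density. Averaging the flows of smooth vector fields over random times with Hölder continuous conditional distribution functions, of any positive order, gains Sobolev regularity wherever the Lie brackets of length at least two span the space. For real-analytic autoregressions of any order and dimension that are non-degenerate in the last lag, this gives a dichotomy: every Hölder noise produces transition densities after finitely many steps if and only if the model has no linear factor. For such a model without a linear factor, and noise with a Hölder component, every stationary law has a density. Moreover, every ergodic aperiodic stationary solution is absolutely regular, at an exponential rate if it is bounded. No contraction or hyperbolicity is assumed. For bounded solutions of this kind with Hölder noise and non-vanishing Jacobian, the stationary density is infinitely differentiable, and its Bernstein estimator of suitable degree has the same normal limit as for independent data.

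*MSC:* primary 60J05; 62M10; secondary 42B37; 62G07

*Keywords:* Bernstein polynomials; Hörmander's condition; Non-linear autoregression; Singular noise; Strong mixing; Sum-product estimates

## 1. Introduction

Let $X_n$ be random vectors in $\mathbb R^d$ that satisfy

$$X_n=\tau(X_{n-1},\dots,X_{n-p})+\xi_n,\tag{1.1}$$

where $\xi_n$ has law $\nu$ and is independent of the past. The states $Y_n=(X_n,\dots,X_{n-p+1})$ form a Markov chain on $\mathbb R^q$, $q=dp$, with transition probabilities $P^n(y,\cdot)$. Babu and Chaubey (2006) developed Bernstein polynomial estimators for dependent vectors with such data in mind, $\tau$ being a map whose entropy is wanted. Their results on density estimation assume a Lipschitz density and exponential $\alpha$-mixing. They do not examine when (1.1) has these properties.

The standard criteria require $\nu$ to have an absolutely continuous component (Chan and Tong, 1985; Tjøstheim, 1990; Meyn and Tweedie, 1993; Doukhan, 1994). Some condition is needed. Andrews (1984) showed that a linear autoregression with two-valued noise need not be strongly mixing, and Khomidov (2026) studies a non-linear one whose stationary law is singular. Examples like that of Andrews led to weaker notions of dependence (Doukhan and Louhichi, 1999). We show that the noise may be carried by a set of arbitrarily small positive dimension, provided $\tau$ is non-linear in the right sense.

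For $a\in\mathbb R^M$, let $a^{(j)}$ be $a$ with its $j$th coordinate deleted. We call a probability measure $\nu$ on $\mathbb R^M$ *$\kappa$-Hölder with constant $K$*, where $0<\kappa\le1$, if there are probability measures $\lambda_j$ on $\mathbb R^{M-1}$ with

$$\nu\{a:a_j\in I,\ a^{(j)}\in E\}\le K|I|^\kappa\lambda_j(E),\qquad j=1,\dots,M,\tag{1.2}$$

for all intervals $I$ and Borel sets $E$. This holds if the conditional distribution function of each coordinate, given the others, is uniformly Hölder continuous. For independent coordinates it says that each has a Hölder continuous distribution function, as a Cantor law does. Products and marginals of $\kappa$-Hölder laws are $\kappa$-Hölder.

Let $\partial_i\tau$ be the $d\times d$ derivative of $\tau$ in its $i$th argument. We say that $\tau$ has a *linear factor* if there are $z\in\mathbb C$ and a row vector $c\in\mathbb C^d\setminus\{0\}$ with

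$$\sum_{i=1}^p z^i\,c\,\partial_i\tau(x_{i-1},\dots,x_{i-p})=c\qquad\text{for all }x_{1-p},\dots,x_{p-1}\in\mathbb R^d.\tag{1.3}$$

For $p=1$ this means that $cX_n$ is itself a linear autoregression. Thus no non-affine map of the line has a linear factor. Nor does the Hénon model $\tau(x_1,x_2)=1-ax_1^2+bx_2$ with $ab\ne0$. On the other hand, $\tau(x_1,x_2)=g(x_1)+\lambda(x_1-g(x_2))$, a non-linear model with linearly autoregressive errors, satisfies (1.3) with $z=1/\lambda$.

**Theorem 1.1.** *Let $\tau:\mathbb R^q\to\mathbb R^d$ be real-analytic with $\det\partial_p\tau\not\equiv0$.*

*(a) Suppose $\tau$ has no linear factor. For each $\kappa\in(0,1]$ there is $n=n(\tau,\kappa)$ such that, for every $\kappa$-Hölder $\nu$, the law $P^n(y,\cdot)$ has a density for all $y$ and depends continuously on $y$ in total variation.*

*(b) Suppose $\tau$ has a linear factor. Then there is a bounded noise with i.i.d. coordinates, $\kappa$-Hölder for every $\kappa<1$, for which $P^n(y,\cdot)$ is singular for all $n$ and $y$.*

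Part (a) rests on a smoothing theorem for general smooth vector fields, proved in Section 2. For noise with a smooth density, the natural hypothesis is that the fields and their brackets span the space (Hörmander, 1967; Christ et al., 1999). For Hölder noise we ask that the brackets span without the fields themselves. Section 3 proves Theorem 1.1 and gives conditions for mixing and for smoothness of the stationary density. Section 4 returns to the Bernstein estimator.

The closest smoothing results known to us concern finite-dimensional groups. Benoist and de Saxcé (2016) proved that Frostman measures of large enough dimension on a perfect Lie group have smooth convolution powers. Bourgain and Gamburd (2008) and Boutonnet et al. (2017) obtained spectral gaps in simple Lie groups. Here the Lie algebra may be infinite-dimensional and $\kappa$ may be arbitrarily small. For random diffeomorphisms, DeWitt et al. (2026) obtain spectral gaps from expansion on average, which we do not assume.

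Our proof follows the general scheme of Bourgain and Gamburd. We carry it out in a free nilpotent group, as suggested by the work of Rothschild and Stein (1976). Sum-product theory is used to exploit non-linearity, as in Bourgain and Dyatlov (2017).

**Definition.** For a stationary chain with marginal law $\pi$, put $\Delta_n(y)=\sup_E|P^n(y,E)-\pi(E)|$. The coefficients of absolute regularity and of uniform mixing are $\beta(n)=\int\Delta_n\,d\pi$ and $\phi(n)=\operatorname{ess\,sup}_\pi\Delta_n$. The strong mixing coefficient satisfies $\alpha(n)\le\beta(n)\le\phi(n)$.

## 2. Smoothing properties of averaged flows

We write $\|\cdot\|_\sigma$ for the norm of the Sobolev space $H^\sigma(\mathbb R^q)$, and $\|\cdot\|=\|\cdot\|_0$. For a word $J=(j_1,\dots,j_l)$, the bracket of length $|J|=l$ is $V_J=[V_{j_1},[V_{j_2},\dots,V_{j_l}]]$.

Let $V_1,\dots,V_M$ be complete smooth vector fields on $\mathbb R^q$, let $G_1,\dots,G_M$ be smooth maps of $\mathbb R^q$ into itself, and put

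$$\Phi(x,a)=\exp(a_MV_M)\circ G_M\circ\cdots\circ\exp(a_1V_1)\circ G_1(x).$$

Where $D_x\Phi$ is invertible, define vector fields in $x$ by $V_j^a=(D_x\Phi)^{-1}\partial_{a_j}\Phi$. Thus $V_j^a$ is the pull-back of $V_j$ by the partial composition ending with $\exp(a_jV_j)$. Induction on $j$ gives, locally in $x$ and for small $a$,

$$\Phi(x,c+a)=\Phi\big(\exp(a_MV_M^c)\circ\cdots\circ\exp(a_1V_1^c)(x),\,c\big).\tag{2.1}$$

Let $\mathcal G_s$ be the open set of $(x,a)$ at which $D_x\Phi$ is invertible and the vectors $V_J^a(x)$, $2\le|J|\le s$, span $\mathbb R^q$.

**Theorem 2.1.** *There is $\varepsilon=\varepsilon(\kappa,M,s)>0$ with the following property. If $\nu$ is a $\kappa$-Hölder law on $\mathbb R^M$ and $\chi\in C_c^\infty(\mathcal G_s)$, then*

$$Tf(x)=\int\chi(x,a)f(\Phi(x,a))\,\nu(da)$$

*defines a bounded operator from $H^\sigma$ to $H^{\sigma+\varepsilon}$ for every real $\sigma$.*

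The proof uses two published results. The first is due to Bourgain (2010). The form with different measures is contained in Orponen et al. (2024, Theorem 1.5).

**(F)** If $l>4/\kappa$, there are $C,\delta>0$ such that all probability measures $\mu_1,\dots,\mu_l$ on $[0,1]$ with $\mu_i(I)\le|I|^{\kappa/2}$ for all intervals $I$ satisfy

$$\Big|\int e^{\mathrm i\lambda a_1\cdots a_l}\,d\mu_1\cdots d\mu_l\Big|\le C|\lambda|^{-\delta}\qquad(\lambda\ne0).$$

The second is the non-commutative Balog–Szemerédi–Gowers theorem (Tao, 2008, Theorems 5.2 and 4.6). Here $|\cdot|$ is Haar measure and $C_0$ is an absolute constant.

**(B)** Let $A$ be a non-empty bounded open subset of a unimodular Lie group with $\int(1_A*1_{A^{-1}})^2\ge|A|^3/R$, where $R\ge2$. Then there are a bounded open set $\Gamma=\Gamma^{-1}$ and a point $x$ with $|A\cap x\Gamma|\ge R^{-C_0}|A|$ and $|\Gamma^n|\le R^{C_0n}|A|$ for all $n\ge1$.

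Throughout this section $N$ is large and

$$l_0=\lfloor4/\kappa\rfloor+1,\quad l_1=(l_0+1)s,\quad\gamma=\frac{\kappa}{8(M+3)l_1},\quad S=\lceil2/\gamma\rceil-1,\quad r=N^{-\gamma}.$$

Thus $S\ge l_1$ and $N^{-3}\le r^{S+1}\le N^{-2}$. Constants denoted by $C$ or implied by $O$ do not depend on $N$.

Let $\mathfrak n$ be the free nilpotent Lie algebra of step $S$ on generators $\mathbf v_1,\dots,\mathbf v_M$, graded by bracket length. Under the Campbell–Hausdorff product it is a unimodular group, with $z^{-1}=-z$ and with Lebesgue measure as Haar measure. Let $\mathfrak n_{\ge l}$ be the span of the brackets of length at least $l$. Let $\mathcal B(t)$ be the set of $z$ whose component of degree $l$ has norm at most $t^l$ for each $l$. By homogeneity, $\mathcal B(t)\mathcal B(t)\subset\mathcal B(Ct)$.

A family of vector fields is *bounded* if its derivatives of each order, including order zero, are uniformly bounded. For a field $Z$ in such a family, put $\hat Z=-\mathrm i(Z+\frac12\operatorname{div}Z)$. This is the self-adjoint generator of the unitary group

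$$e^{\mathrm it\hat Z}h=(\det D\exp tZ)^{1/2}\,h\circ\exp tZ,$$

which is also uniformly bounded on $H^1$ for $|t|\le1$. We need four lemmas.

**Lemma 2.1.** *If the brackets of lengths $2,\dots,s$ of some smooth vector fields span $\mathbb R^q$ at $x$, then so do those of lengths $l_0+1,\dots,l_1$.*

**Proof.** For each field $V_j$ choose a linear combination $B_j$ of brackets of lengths $2,\dots,s$ with $B_j(x)=V_j(x)$. The fields $V_j-B_j$ vanish at $x$, and hence so do all their brackets. Expanding such a bracket expresses $V_J(x)$ through brackets of lengths between $|J|+1$ and $s|J|$. Apply this repeatedly to the brackets of length at most $l_0$. □

**Lemma 2.2.** *There is $n_0=n_0(\kappa,M,s)$ with the following property. Let $\mu_1,\dots,\mu_M$ be as in* (F). *Then each $t\mathbf v_J$ with $|t|\le1$ and $l_0\le|J|\le S$ is a product of at most $n_0$ elements $\pm a\mathbf v_j$ with $a\in\operatorname{supp}\mu_j$.*

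**Proof.** Fix $J=(j_1,\dots,j_l)$ with $l_0\le l\le S$. Let $\zeta_1,\zeta_1',\zeta_2,\zeta_2',\dots$ be independent copies of $a_1\cdots a_l$, where the $a_i$ are independent with laws $\mu_{j_i}$. By (F), for some $n$ the characteristic function of $\sum_{i\le n}(\zeta_i-\zeta_i')$ lies between $0$ and $C(1+|\lambda|)^{-3}$.

This sum therefore has a density with bounded Lipschitz constant, which is maximal at $0$ and vanishes outside $[-n,n]$. The density is consequently positive on an interval $[-c,c]$ that does not depend on the measures. So every number in a given bounded set is a sum of boundedly many terms $\pm a_1\cdots a_l$ with $a_i\in\operatorname{supp}\mu_{j_i}$.

The iterated group commutator of $a_1\mathbf v_{j_1},\dots,a_l\mathbf v_{j_l}$ equals $a_1\cdots a_l\mathbf v_J$ modulo $\mathfrak n_{\ge l+1}$, and the group law on $\mathfrak n_{\ge l}/\mathfrak n_{\ge l+1}$ is addition. Hence, for $z$ in a bounded subset of $\mathfrak n_{\ge l}$, there is a product $w$ of boundedly many permitted elements such that $w^{-1}z$ lies in a bounded subset of $\mathfrak n_{\ge l+1}$. Repeat until $\mathfrak n_{\ge S+1}=\{0\}$ is reached. □

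The next lemma takes the place of the lower bound on dimensions of representations in the Bourgain–Gamburd argument.

**Lemma 2.3.** *Let $X,Z$ belong to a bounded family, let $W=[X,Z]$, and let $v=\hat Wu$, where $\|u\|=O(1/N)$ and $\|u\|_1=O(1)$. Let $N^{-1/4}\le\rho\le r$, and let $a$ have a law $\mu$ on $[0,\rho]$ with $\mu(I)\le(|I|/\rho)^{\kappa/2}$. Let $t$ be independent of $a$ and uniform on $[-N^{-1/2},N^{-1/2}]$. Then*

$$\sup_{\|g\|\le1}E\big|\langle e^{\mathrm it\hat Z}e^{\mathrm ia\hat X}v,g\rangle\big|^2=O(r^{1/2}).$$

**Proof.** Note that $\|v\|=O(1)$. Fix a Schwartz function $\psi\ge1_{[-1,1]}$ whose Fourier transform is supported in $[-1,1]$. Let $Q_k$ be the spectral projection of $\hat Z$ for $I_k=[kN^{1/2},(k+1)N^{1/2})$.

The function $t\mapsto\langle e^{\mathrm it\hat Z}f,g\rangle$ is the Fourier transform of a measure whose variation on $I_k$ is at most $\|Q_kf\|\|Q_kg\|$. Majorizing the density of $t$ by $N^{1/2}\psi(N^{1/2}t)$ gives

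$$E|\langle e^{\mathrm it\hat Z}f,g\rangle|^2\le C\sum_k\|Q_kf\|^2\|Q_kg\|^2.$$

So it suffices to bound $E\|Q_ke^{\mathrm ia\hat X}v\|^2$ uniformly in $k$. Put

$$\lambda=kN^{1/2},\qquad Z_a=e^{-\mathrm ia\hat X}\hat Ze^{\mathrm ia\hat X},\qquad\Pi_a=\psi\big(N^{-1/2}(Z_a-\lambda)\big).$$

Then $\|Q_ke^{\mathrm ia\hat X}v\|^2\le\langle\Pi_av,v\rangle$, and the Cauchy–Schwarz inequality gives

$$\big(E\|Q_ke^{\mathrm ia\hat X}v\|^2\big)^2\le C\iint|\langle\Pi_av,\Pi_bv\rangle|\,\mu(da)\mu(db).\tag{2.2}$$

Pairs with $|a-b|<N^{-3/8}$ contribute $O(N^{-\kappa/16})=O(r)$. Consider the other pairs. The operator $Z_a$ is the one attached to the field $Z$ transported by the flow of $X$, and its derivative at $a=0$ is $-\hat W$. Hence $(Z_b-Z_a)/(a-b)-\hat W$ has norm $O(\rho)$ from $H^1$ to $L^2$. Therefore, in $L^2$,

$$v=\frac{(Z_b-\lambda)u-(Z_a-\lambda)u}{a-b}+O(r).\tag{2.3}$$

The operator $(Z_a-\lambda)\Pi_a$ has norm $O(N^{1/2})$, so $\|\Pi_a(Z_a-\lambda)u\|=O(N^{-1/2})$. Further,

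$$\langle\Pi_a(Z_b-\lambda)u,\Pi_bv\rangle=\langle\Pi_au,(Z_b-\lambda)\Pi_bv\rangle+\langle[\Pi_a,Z_b]u,\Pi_bv\rangle.$$

The first term on the right is $O(N^{-1/2})$. For the second, $\Pi_a$ is an integral of the operators $e^{\mathrm itZ_a}$, $|t|\le N^{-1/2}$, against a measure of bounded variation. Since $e^{\mathrm itZ_a}Z_be^{-\mathrm itZ_a}-Z_b$ has norm $O(|t|)$ from $H^1$ to $L^2$, this term is also $O(N^{-1/2})$.

Substituting (2.3) for the first $v$ in (2.2), we find that the integrand is $O(N^{-1/8}+r)=O(r)$. □

**Lemma 2.4.** *There is $\varepsilon_1=\varepsilon_1(\kappa,M,s)\in(0,\gamma)$ with the following property. Let $B$ be a ball. Let $(V_1,\dots,V_M)$ range over a bounded family whose brackets of lengths $l_0+1,\dots,l_1$ span $\mathbb R^q$ uniformly on the doubled ball $2B$. Let $\nu$ be a $\kappa$-Hölder law on $[0,r]^M$ with constant $r^{-M-2}$. Let $h$ be supported in $B$, with $\|h\|_{-1}\le1/N$ and $\|h\|_1\le N$. Then for $N$ large, uniformly in the fields, $\nu$ and $h$,*

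$$\Big\|\int e^{\mathrm ia_1\hat V_1}\cdots e^{\mathrm ia_M\hat V_M}h\,\nu(da)\Big\|\le N^{-\varepsilon_1}.\tag{2.4}$$

**Proof.** We have $\|h\|\le1$. Identify $\mathfrak n$ with the span of the brackets of length at most $S$ in the free Lie algebra. Let $z\mapsto V(z)$ be the linear map with $V(\mathbf v_J)=V_J$, and put $U(z)=e^{\mathrm i\widehat{V(z)}}$. For fixed $n$ and $z_1,\dots,z_n\in\mathcal B(Cr)$,

$$\|U(z_1)\cdots U(z_n)h-U(z_1\cdots z_n)h\|=O(r^{S+1}\|h\|_1)=O(1/N).\tag{2.5}$$

It suffices to check this for $n=2$. Write $z_1,z_2$ as graded dilates by $r$ of bounded elements. By the Campbell–Hausdorff formula, the Taylor expansions in $r$ of $\exp V(z_2)\circ\exp V(z_1)$ and $\exp V(z_1z_2)$ agree through order $S$. In the $C^1$ norm these two maps are thus within $O(r^{S+1})$ of each other and within $O(r)$ of the identity. Linear interpolation between them gives (2.5).

Let $\eta\in(0,\gamma)$ be small. It will be chosen in terms of $\kappa,M,s$ only. Put

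$$D=\dim\mathfrak n,\qquad i_0=\lceil(3D+1)/\eta\rceil,\qquad t_i=6^{i-i_0}\eta/4,\qquad\varepsilon_1=t_0/3,$$

and $\Theta(z)=|\langle U(z)h,h\rangle|$. We suppose that (2.4) fails and derive a contradiction.

*Step 1: an approximate group on a translate of which $\Theta$ is often large.* The iteration below is modelled on the asymmetric Balog–Szemerédi–Gowers theorem (Tao and Vu, 2006).

Let $\bar\nu$ be the law of $(a_1\mathbf v_1)\cdots(a_M\mathbf v_M)$ under $\nu$. Take independent $z,z',w$, where $z,z'$ have law $\bar\nu$, and $w$ has a continuous symmetric density of size $O(N^{3D})$ on the Euclidean ball of radius $N^{-3}$. Let $f_0$ be the density of $z^{-1}wz'$, and let $f_{i+1}=f_i*f_i$. For $i\le i_0$, the $f_i$ are continuous, symmetric, of size $O(N^{3D})$ and supported in $\mathcal B(Cr)$.

Since $U(w)-1$ has norm $O(N^{-3})$ from $H^1$ to $L^2$, (2.5) gives

$$\int\Theta f_0\ge N^{-2\varepsilon_1}-O(1/N)\ge N^{-t_0}.$$

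Starting with $g_0=f_0$, we construct continuous probability densities $g_i$, $i\le i_0$, such that

$$g_i\le N^{t_i}f_i,\qquad\int\Theta g_i\ge N^{-t_i}.\tag{2.6}$$

Given $g_i$, the set where $\Theta>N^{-2t_i}$ and $g_i>1/N$ has $g_i$-mass at least $N^{-t_i}/2$. It is covered by $O(\log N)$ open sets $\{\Theta>N^{-2t_i},\ 2^k<g_i<2^{k+2}\}$. The one of largest mass, $A_i$, satisfies

$$\Theta>N^{-2t_i}\quad\text{and}\quad g_i\ge N^{-2t_i}/|A_i|\qquad\text{on }A_i.\tag{2.7}$$

Let $g_{i+1}=|A_i|^{-2}1_{A_i}*1_{A_i^{-1}}$. Since $1_{A_i}/|A_i|\le N^{3t_i}f_i$, the first part of (2.6) holds for $i+1$. By (2.7), the average over $A_i$ of the vectors $U(z^{-1})h$, multiplied by suitable unimodular scalars, has norm at least $N^{-2t_i}$. Squaring and using (2.5) gives $\int\Theta g_{i+1}\ge N^{-4t_i}-O(1/N)$. This yields the second part.

We have $N^{-3D-1}\le|A_i|\le1$ for all $i\le i_0$. So $|A_{i+1}|\le N^\eta|A_i|$ for some $i<i_0$. For this $i$, (2.7) gives

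$$\int g_{i+1}^2\ge N^{-4t_{i+1}}/|A_{i+1}|\ge N^{-2\eta}/|A_i|.$$

Apply (B) with $R=N^{2\eta}$ and put $A=A_i\cap x\Gamma$. If $\eta$ is small enough, then

$$\Theta>N^{-\eta}\ \text{on }A,\qquad|\Gamma^n|\le N^{4C_0n\eta}|A|,\qquad\int_{x\Gamma}f_i\ge N^{-(2C_0+1)\eta}\ge r.\tag{2.8}$$

Now $f_i$ is a convolution whose last factor is $\bar\nu$. Hence $\bar\nu(x'\Gamma)\ge r$ for some $x'$.

*Step 2: a power of $\Gamma$ contains segments in the directions of long brackets.* Fix $j$. By (1.2) we can write $\nu=\int\mu_b\,\lambda_j(db)$, where $\mu_b$ is a measure on the line $a^{(j)}=b$ with $\mu_b(I)\le r^{-M-2}|I|^\kappa$. For some $b\in[0,r]^{M-1}$, the set $E_j$ of $a_j\in[0,r]$ for which $(a_1\mathbf v_1)\cdots(a_M\mathbf v_M)\in x'\Gamma$ has $\mu_b(E_j)\ge r$.

Taking the quotient of two such products, we obtain

$$(a-a')\mathbf w_j\in\Gamma^2\qquad(a,a'\in E_j),$$

where $\mathbf w_j=\operatorname{Ad}(z_j^{-1})\mathbf v_j$ and $z_j\in\mathcal B(Cr)$ is the product of the factors after the $j$th. Each bracket $\mathbf w_J$ equals $\mathbf v_J$ plus terms of degrees $|J|+k$, $k\ge1$, and sizes $O(r^k)$.

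Choose a closed interval $I_j\subset[0,r]$ that maximizes $\mu_b(E_j\cap I)/|I|^{\kappa/2}$, and let $\rho_j$ be its length. The maximum is attained, because the ratio is continuous and tends to $0$ with $|I|$. It lies between $r$ and $r^{-M-2}\rho_j^{\kappa/2}$. By the choice of $\gamma$,

$$N^{-1/(4l_1)}\le\rho_j\le r.\tag{2.9}$$

Let $\mu_j$ be the normalized restriction of $\mu_b$ to $E_j\cap I_j$, translated to $[0,\rho_j]$. Maximality shows that $\mu_j(I)\le(|I|/\rho_j)^{\kappa/2}$ and $0\in\operatorname{supp}\mu_j$. Thus $a\mathbf w_j\in\overline{\Gamma^2}\subset\Gamma^4$ for $a\in\operatorname{supp}\mu_j$.

Apply Lemma 2.2 to the $\mu_j$ rescaled to $[0,1]$, and then apply the endomorphism of $\mathfrak n$ defined by $\mathbf v_j\mapsto\rho_j\mathbf w_j$. Using (2.9), we get

$$(t\mathbf w_J)(a\mathbf w_j)\in\Gamma^{4n_0+4}\cap\mathcal B(Cr)\tag{2.10}$$

whenever $l_0\le|J|<l_1$, $|t|\le N^{-1/2}$ and $a\in\operatorname{supp}\mu_j$.

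*Step 3: the contradiction.* For these $J$ and all $j$, the fields

$$W_{j,J}=[V(\mathbf w_j),V(\mathbf w_J)]=[V_j,V_J]+O(r)$$

span uniformly on $2B$. Take a smooth $\theta$ supported in $2B$ and equal to $1$ on $B$. With $h'=(1-\Delta)^{-1}h$, where $\Delta$ is the Laplacian, we have

$$h=\theta h'-\sum_k\theta\,\partial_k(\partial_kh'),\qquad\|h'\|_1\le1/N,\qquad\|h'\|_2\le1.$$

Write each $\theta\partial_k$ as a combination of the $W_{j,J}$ with coefficients bounded in $C^1$, and move the coefficients inside the derivatives. This gives

$$h=h_0+\sum_{j,J}\hat W_{j,J}u_{j,J},\qquad\|h_0\|+\|u_{j,J}\|=O(1/N),\qquad\|u_{j,J}\|_1=O(1).$$

Fix $(j,J)$ and put $v=\hat W_{j,J}u_{j,J}$. Let $\zeta$ be the element (2.10), with $t$ uniform and $a$ independent of law $\mu_j$. For a suitable $C$, all the sets $A\zeta^{-1}$ lie in $\Omega=x\Gamma^{4n_0+5}\cap\mathcal B(Cr)$. So

$$\int_A|\langle U(z)v,h\rangle|^2dz\le\int_\Omega E|\langle U(z\zeta)v,h\rangle|^2dz.$$

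Applying (2.5) to $U(\zeta^{-1}z^{-1})h$ gives

$$\langle U(z\zeta)v,h\rangle=\langle U(t\mathbf w_J)U(a\mathbf w_j)v,\,U(z^{-1})h\rangle+O(1/N).$$

By Lemma 2.3 the integral over $\Omega$ is $O(r^{1/2}|\Omega|)$. Summing over $(j,J)$ and using (2.8), we get

$$N^{-2\eta}\le\frac1{|A|}\int_A\Theta^2\le CN^{-\gamma/2+4C_0(4n_0+5)\eta}.$$

Since $n_0$ does not depend on $\eta$, this is false for small $\eta$ and large $N$. □

**Proof of Theorem 2.1.** By a partition of unity we may suppose that $\chi$ is supported in a product $B\times B'$ of small balls, and that the closure of $4B\times2B'$ lies in $\mathcal G_s$. We may also suppose that, for $c\in2B'$, all partial compositions in $\Phi(\cdot,c)$ are diffeomorphisms on $4B$. Then $T$ is bounded on every $H^\sigma$.

Multiply the $V_j^c$ by a fixed cut-off function supported in $4B$ and equal to $1$ on $3B$. By Lemma 2.1 and compactness, the resulting family satisfies the hypothesis of Lemma 2.4.

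Let $\|f\|=1$, with Fourier transform supported in $N\le|\lambda|\le2N$. Cover $B'$ by $O(r^{-M})$ disjoint cubes $c+[0,r)^M$. The cubes of $\nu$-mass below $r^{M+1}$ contribute $O(r)$ to $\|Tf\|$. On each other cube, the conditional law is $\kappa$-Hölder with constant $r^{-M-2}$, for large $N$.

The function $h_c=\chi(\cdot,c)f(\Phi(\cdot,c))$ is supported in $B$ and satisfies $\|h_c\|_{\pm1}=O(N^{\pm1})$. For $a\in[0,r)^M$, (2.1) gives

$$\big\|\chi(\cdot,c+a)f(\Phi(\cdot,c+a))-e^{\mathrm ia_1\hat V_1^c}\cdots e^{\mathrm ia_M\hat V_M^c}h_c\big\|=O(r),$$

because the weights and the Jacobian factors change by $O(r)$. Lemma 2.4 now yields $\|Tf\|=O(N^{-\varepsilon_1})$.

Summing over dyadic $N$ shows that $T$ maps $H^{-\varepsilon_1/2}$ boundedly to $L^2$. Interpolating with the bounds $H^\sigma\to H^\sigma$ proves the theorem with $\varepsilon=\varepsilon_1/4$. □

**Remark 2.1.** Brackets of length one cannot be admitted in the definition of $\mathcal G_s$. The field $d/dx$ spans $\mathbb R$, but convolution with the Cantor measure gains no regularity, since its Fourier transform does not tend to zero. The proof gives no useful numerical value for $\varepsilon$.

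## 3. Regularity and mixing properties of $Y_n$

Throughout this section $\tau$ is real-analytic and $\det\partial_p\tau\not\equiv0$. Let $F(x_1,\dots,x_p)=(\tau(x_1,\dots,x_p),x_1,\dots,x_{p-1})$, so that $|\det DF|=|\det\partial_p\tau|$.

Put $L=q+p$, and let $\Phi(y,a)$ be the value of $Y_L$ when $Y_0=y$ and $(\xi_1,\dots,\xi_L)=a$. This map has the form considered in Section 2 with $M=dL$: each $G_j$ is $F$ or the identity, and the flows are coordinate translations. We write $V_{k,j}^a$ for the field belonging to the $j$th coordinate of $\xi_k$.

**Lemma 3.1.** *If $\tau$ has no linear factor, then every $(y,a)$ at which $D_y\Phi$ is invertible lies in some $\mathcal G_s$.*

**Proof.** Fix such a point $(y^0,a^0)$. Let $\mathfrak g$ be the Lie algebra generated by the $V_{k,j}=V_{k,j}^{a^0}$ on a small ball about $y^0$. The map $(\xi_1,\dots,\xi_p)\mapsto(X_1,\dots,X_p)$ has a triangular Jacobian with unit diagonal. Hence the $V_{k,j}$ with $k\le p$ form a frame, which we denote by $R_1,\dots,R_q$.

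Suppose a covector $\ell\ne0$ annihilates all the fields in $[\mathfrak g,\mathfrak g]$ at $y^0$. Define an analytic one-form $\omega$ by $\omega(R_i)\equiv\ell(R_i(y^0))$. Let $Z=\sum u_iR_i\in\mathfrak g$ and $n\ge1$. By Leibniz's rule,

$$[R_{i_1},\dots,[R_{i_n},Z]]-\sum_i(R_{i_1}\cdots R_{i_n}u_i)R_i$$

is a combination of fields in $[\mathfrak g,\mathfrak g]$, with functions as coefficients. Applying $\ell$ at $y^0$ gives $R_{i_1}\cdots R_{i_n}\omega(Z)(y^0)=0$. By analyticity, $\omega(Z)$ is constant.

In particular $\omega([R_i,R_j])\equiv0$, so $d\omega=0$ and $\omega=d\psi$ for some function $\psi$. The derivatives $V_{k,j}\psi=c_{k,j}$ are constants. They form row vectors $c_1,\dots,c_L$ with $(c_1,\dots,c_p)\ne0$.

Let $\psi_L=\psi\circ\Phi(\cdot,a^0)^{-1}$. By (2.1), near $(y^0,a^0)$,

$$\psi_L(\Phi(y,a))-\psi(y)=\sum_{k=1}^Lc_k(a_k-a_k^0).$$

Use the path $(x_{1-p},\dots,x_L)$ as coordinates, so that $a_k=x_k-\tau(x_{k-1},\dots,x_{k-p})$. The left side does not involve $x_1,\dots,x_q$. Differentiating in these variables gives

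$$c_k=\sum_{i=1}^pc_{k+i}\,\partial_i\tau(x_{k+i-1},\dots,x_{k+i-p})\tag{3.1}$$

for $k=1,\dots,q$. By analyticity, (3.1) holds for all values of the $x$'s.

Let $E_n\subset\mathbb C^q$ be the space of initial segments $(c_1,\dots,c_p)$ of complex sequences that satisfy (3.1) identically for $k=1,\dots,n$. These spaces decrease, $E_0=\mathbb C^q$, and $E_q\ne\{0\}$. So $E_{n+1}=E_n\ne\{0\}$ for some $n$.

Since $\partial_p\tau$ is invertible somewhere, (3.1) determines $c_{p+1}$ linearly from $c_1,\dots,c_p$. The shift $(c_1,\dots,c_p)\mapsto(c_2,\dots,c_{p+1})$ therefore maps $E_{n+1}$ linearly into $E_n=E_{n+1}$, and it has an eigenvector. For this eigenvector, $c_{1+i}=z^ic_1$ for $i\le p$, with $c_1\ne0$. Now (3.1) with $k=1$ is (1.3), a contradiction. □

**Proof of Theorem 1.1.** (a) We first note that the zero set of a non-zero analytic function is null for any Hölder law. Indeed, consider the lines parallel to the first axis. Those on which the function vanishes identically are parametrized by a proper analytic set, which is null for the marginal law by induction. Every other line contains countably many zeros, and the measures $\mu_b$ on the lines have no atoms.

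The determinant of $D_y\Phi$ is a product of non-zero analytic functions of the path, so it is non-zero somewhere. By Lemma 3.1, there are $s$ and $q$ brackets of lengths in $[2,s]$ that are independent at such a point. Multiply their determinant by a high power of $\det D_y\Phi$. We obtain an analytic function $\Lambda\not\equiv0$ on $\mathbb R^q\times\mathbb R^{dL}$ with $\{\Lambda\ne0\}\subset\mathcal G_s$.

For fixed $Y_0$ and $i\ge p$, the vector $(Y_i,\xi_{i+1},\dots,\xi_{i+L})$ is a surjective analytic function of $(\xi_1,\dots,\xi_{i+L})$. It therefore lies in $\mathcal G_s$ almost surely.

Take $\chi_j\in C_c^\infty(\mathcal G_s)$ with $0\le\chi_j\uparrow1_{\mathcal G_s}$. Let $T_j$ be the corresponding operators for the law $\nu^{\otimes L}$. By Theorem 2.1 there is $k=k(\tau,\kappa)$ such that each $T_j^k$ maps $H^{-q}$ to $H^q$. Its kernel $\langle T_j^k\delta_u,\delta_y\rangle$ is then continuous in $(y,u)$, and it has compact support.

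Put $n=p+kL$. The kernels $P^pT_j^k\le P^n$ have densities and are continuous in $y$ in total variation. By the preceding paragraphs, their masses increase to $1$ for every $y$. By Dini's theorem the convergence is locally uniform. This proves (a).

(b) In (1.3) we have $z\ne0$, and we may suppose $\operatorname{Re}c\ne0$. For $n<p$ some coordinates of $Y_n$ are fixed, so let $n\ge p$. By (1.3), the sum

$$S_n=\sum_{k=1}^n\operatorname{Re}(z^{k-n}c)\,\xi_k,$$

written in terms of the path, does not depend on $x_1,\dots,x_{n-p}$. For fixed $Y_0$ it is thus a smooth function of $Y_n$, with derivative $\operatorname{Re}c\ne0$ in $x_n$. Preimages of null sets under this function are null. So it suffices to make every $S_n$ singular.

List the coordinates of the vectors $\operatorname{Re}(z^{-k}c)$, $k\ge0$, as $\theta_1,\theta_2,\dots$, and put

$$B_i=\{t:|e^{\mathrm i\theta_jt}-1|\le1/i\text{ for all }j\le i\}.$$

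By almost periodicity there are $0<\delta_i<1\le L_i$ such that every interval of length $L_i$ contains a closed interval of length $\delta_i$ lying in $B_i$.

Start with $[0,1]$. At stage $i$, split each remaining interval into $n_i$ equal parts, and write their common length as $L_i/\lambda_i$. In each part keep a closed interval of length $\delta_i/\lambda_i$ contained in $B_i/\lambda_i$. Give the kept intervals equal masses, and let $\mu$ be the limit law.

The density on the intervals kept at stage $i$ is $D_i=\prod_{j\le i}L_j/\delta_j$, whatever the $n_j$. Choose $n_i\ge e^{D_i}$. If $L_{i+1}/\lambda_{i+1}\le|I|<L_i/\lambda_i$, then counting the parts of stage $i+1$ that meet $I$ gives

$$\mu(I)\le3D_i|I|\le3|I|\log(1/|I|).$$

Thus $\mu$ is $\kappa$-Hölder for every $\kappa<1$. For $\nu=\mu^{\otimes d}$ we have $\lambda_i\to\infty$ and $Ee^{\mathrm i\lambda_iS_n}\to1$. By the Riemann–Lebesgue lemma, $S_n$ has no absolutely continuous component. □

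We say that $\nu$ has a *Hölder component* if $\nu\ge c_0\nu'$, where $c_0>0$ and $\nu'$ is a Hölder law in some linear coordinates.

**Theorem 3.1.** *Let $\tau$ be real-analytic, with $\det\partial_p\tau\not\equiv0$ and no linear factor, and let $\nu$ have a Hölder component. Then every stationary law $\pi$ of $Y_n$ has a density. If the stationary chain is ergodic and aperiodic, then $\beta(n)\to0$. If, in addition, $\pi$ has compact support, then $\phi(n)=O(e^{-\theta n})$ for some $\theta>0$.*

**Proof.** The hypotheses on $\tau$ are invariant under linear changes of coordinates. Let $Q$ be the $n$-step kernel for the noise $\nu'$, with $n$ from Theorem 1.1(a). Then $P^n\ge c_0^nQ$.

Since $\det DF\ne0$ almost everywhere, $P$ preserves absolute continuity. So the mass $u$ of the singular part of $\pi=\pi P^n$ satisfies $u\le(1-c_0^n)u$. Hence $\pi$ has a density $f$.

By stationarity, $Q(y,\{f=0\})=0$ for $\pi$-almost all $y$, and by continuity for all $y\in\operatorname{supp}\pi$. For these $y$ we thus have $Q(y,\cdot)\ll\pi$. The mass of $\min\{c_0^nQ(y,\cdot),\pi\}$ is therefore a positive continuous function on $\operatorname{supp}\pi$, and it is at most $1-\Delta_n(y)$. So $\beta(n)<1$, and $\phi(n)<1$ if the support is compact.

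For a stationary ergodic aperiodic Markov chain, $\beta(n)<1$ for one $n$ implies $\beta(n)\to0$, and $\phi(n)<1$ for one $n$ implies exponential decay of $\phi$ (Bradley, 2005, Theorem 3.4). □

**Remark 3.1.** Ergodicity and aperiodicity are necessary for strong mixing. The condition on $\nu$ holds in either of the following cases.

(i) The coordinates are independent, and none is carried by a set of Hausdorff dimension zero.

(ii) The law $\nu$ is not carried by a set of Hausdorff dimension at most $d-1$.

Indeed, the points where a measure has lower local dimension at most $t$ form a set of dimension at most $t$. A measure not carried by such a set therefore has a non-zero restriction, with bounded support, that gives mass $O(\rho^{t'})$ to balls of radius $\rho$, for some $t'>t$. This settles (i), and (ii) for $d=1$.

In case (ii) with $d>1$, the restriction has finite $(d-1+\kappa)$-energy for some $\kappa\in(0,1)$. For almost every direction it is then an integral, against Lebesgue measure, of measures of finite $\kappa$-energy on the lines in that direction (Mattila, 1995, Theorems 9.7 and 10.7). Take $d$ independent such directions as axes. Restrict further to a set of positive mass where the $d$ corresponding $\kappa$-potentials are bounded, and normalize. This gives (1.2).

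**Remark 3.2.** Theorem 3.1 fails for linear models. Let $X_n=X_{n-1}/2+\xi_n$, where $\xi_n\in[0,1]$ has independent fair binary digits, except for zeros in the positions $i^3,\dots,i^3+2i$, $i\ge2$. This noise is $\kappa$-Hölder for all $\kappa<1$.

Put $e_k(x)=\exp(2\pi\mathrm i2^kx)$. Since $Ee_0(\xi_1)=0$, the stationary solution has $Ee_k(X_0)=0$ for all $k\ge0$. But for fixed $n$ and $k=i^3+i$, we have $e_k(X_n)-e_{k-n}(X_0)\to0$ uniformly as $i\to\infty$. So $\alpha(n)$ does not tend to zero.

**Remark 3.3.** If $\tau$ induces a map of tori, (1.1) may be read modulo one. The transition laws are projections of those on $\mathbb R^q$, so Theorem 3.1 holds with the same proof, and compactness is automatic. This covers every non-affine analytic map of the circle. Our results say nothing about noise of dimension zero, such as discrete noise.

**Theorem 3.2.** *Let $\tau$ be real-analytic with no linear factor. Let $\mathcal K$ be a non-empty compact set such that $P(y,\mathcal K)=1$ and $\det\partial_p\tau(y)\ne0$ for all $y\in\mathcal K$. If $\nu$ is Hölder, then for each $j$ there is $n$ such that the laws $P^n(y,\cdot)$, $y\in\mathcal K$, have densities bounded in $C^j(\mathbb R^q)$. Consequently every stationary law on $\mathcal K$ has a $C^\infty$ density.*

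*Conversely, if $d=1$ and $P^n(y,\cdot)$ has a bounded density for some $n$ and some $y\in\mathcal K$, then $\nu$ is Hölder.*

**Proof.** The set $\operatorname{supp}\nu$ is compact, and paths from $\mathcal K$ with noise in this set remain in $\mathcal K$. By Lemma 3.1 and compactness, $\mathcal K\times(\operatorname{supp}\nu)^L$ lies in a single $\mathcal G_s$. Choose $\chi\in C_c^\infty(\mathcal G_s)$ equal to $1$ on this set. Then $T^k(y,\cdot)=P^{kL}(y,\cdot)$ for $y\in\mathcal K$.

For large $k$, Theorem 2.1 shows that $T^k$ maps $H^{-q-j}$ to $H^{q+j}$. Its kernel then has bounded continuous derivatives up to order $j$. Integrating over $y$ gives the assertion on stationary laws.

For the converse, $X_n$ is a Lipschitz function of $(\xi_1,\dots,\xi_n)$ on $(\operatorname{supp}\nu)^n$, and it has a bounded density. If all the $\xi_k$ lie in an interval $I$, then $X_n$ lies in a fixed interval of length $C|I|$. Hence $\nu(I)^n\le C'|I|$. □

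## 4. Asymptotic normality of the estimated density $\tilde f_{n,m}$

Suppose $Y_i\in[0,1]^q$, and fix $y\in(0,1)^q$. With $b_k(m,x)=\binom mkx^k(1-x)^{m-k}$ and $b_{-1}=0$, the estimator of Babu and Chaubey (2006) is

$$\tilde f_{n,m}(y)=\frac1n\sum_{i=1}^nw_m(Y_i),\qquad w_m(u)=\prod_{j=1}^qm\,b_{\lceil mu_j\rceil-1}(m-1,y_j).$$

They note that its asymptotic variance is the same as for independent data when the joint densities of the pairs $(Y_0,Y_i)$ are uniformly bounded. With singular noise, $(Y_0,Y_1)$ has no density, but the conclusion still holds.

**Theorem 4.1.** *Let $\tau$ and $\mathcal K\subset[0,1]^q$ be as in Theorem 3.2, and let $\nu$ be $\kappa$-Hölder. Let $Y_n$ be stationary, ergodic and aperiodic on $\mathcal K$, with density $f$ and $f(y)>0$. If $m^{q/2}\le n^{1-\delta}$ for some $\delta>0$ and $n/m^{2+q/2}\to0$, then*

$$n^{1/2}m^{-q/4}\big(\tilde f_{n,m}(y)-f(y)\big)\xrightarrow{\mathcal D}\mathcal N(0,v),\qquad v=f(y)\prod_{j=1}^q\big(4\pi y_j(1-y_j)\big)^{-1/2}.$$

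**Proof.** The function $w_m$ is a probability density with mean $y+O(1/m)$ and covariance $O(1/m)$. Since $f$ is smooth, the bias is $O(1/m)$, which is negligible. The local limit theorem for the binomial law gives

$$m\,b_k(m-1,y_j)\le\frac{Cm^{1/2}}{1+m(k/m-y_j)^2},\qquad\sum_kb_k(m-1,y_j)^2\sim\big(4\pi my_j(1-y_j)\big)^{-1/2};$$

for the second relation see Babu et al. (2002, Lemma 3.1). Hence $\sup w_m=O(m^{q/2})$ and $\operatorname{Var}w_m(Y_0)\sim vm^{q/2}$.

The first coordinate of $\xi_i$ gives mass $O(m^{-\kappa/2})$ to each interval of length $m^{-1/2}$. So $E(w_m(Y_i)\mid Y_{i-1})=O(m^{(q-\kappa)/2})$ uniformly. Together with Theorem 3.1 and $Ew_m(Y_0)=O(1)$, this gives

$$|\operatorname{Cov}(w_m(Y_0),w_m(Y_i))|\le Cm^{q/2}\min\{m^{-\kappa/2},e^{-\theta i}\},\qquad i\ge1.$$

The sum over $i$ is $o(m^{q/2})$. Thus a sum of any $k$ of the terms $w_m(Y_i)$ has variance $km^{q/2}(v+o(1))$, uniformly.

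Split the sample into blocks of length $\lfloor\log^3n\rfloor$ separated by gaps of length $\lfloor\log^2n\rfloor$. The gaps and the last incomplete block have negligible variance. The blocks can be replaced by independent copies, at a cost in total variation of at most $n\phi(\lfloor\log^2n\rfloor)\to0$. Each centred block sum is $O(m^{q/2}\log^3n)=o(n^{1/2}m^{q/4})$, so Lindeberg's theorem applies. □
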